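# Stable Balanced Clusterings and the Parity of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to obtain balanced clusters is to match points to cluster representatives by stable marriage. Moving the representatives to the centroids then destroys stability in general. We ask whether a clustering can be stable for its own centroids, assumed distinct. For distributions on $\mathbb{R}^d$ with a density and bounded support, the answer depends on the parity of $d$. If $d$ is odd, such a clustering exists for every number of clusters $k$ and every balancing requirement. For clusters of equal size, one exists with cost $O(k^{18})$ times the balanced optimum. If $d$ is even, there are polynomial densities on the ball, arbitrarily close to uniform, with no such clustering into two equal parts. For $k\ge3$ equal parts, no finite cost ratio can be guaranteed. On $N$ points sampled from the two-cluster example, with high probability, every round of stable marriage and centroid updates reassigns $\Omega(N)$ points, from any initial equal-size clustering. For bounded densities in odd dimensions, some equal-size clustering has only $O(\sqrt N)$ points reassigned, at any fixed confidence level.

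## 1 Introduction

Many applications of clustering require groups of comparable size. Banerjee and Ghosh [1] proposed a scalable method for this problem. They cluster a sample, populate the clusters with a stable marriage algorithm, `poly-stable`, and improve the result with an iterative algorithm, `refine`. The last two stages give different guarantees. After populating, the assignment is *stable*: no point and representative prefer each other to their current partners. After refining, it is *centroidal*: each representative is the mean of its cluster. Stability refers to the old representatives, and nothing preserves it during refinement. It is natural to ask whether a better initialization or a better refinement could deliver both guarantees.

The same question underlies the stable k-means method of Eppstein, Goodrich and Mamano [7], which alternates stable marriage with centroid updates. Its fixed points are the centroidal stable clusterings. We know of no earlier theorem on whether they exist.

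Much more is known when the representatives are held fixed. Hoffman, Holroyd and Peres [9] constructed the stable allocation of Lebesgue measure and proved its uniqueness. Barequet et al. [2] studied the geometry of the resulting cells. The worst-case cost of greedy matching, which is stable matching under distance preferences, was analyzed by Reingold and Tarjan [12]. These results do not address the effect of moving the representatives.

Another approach to balancing replaces stable marriage by a minimum cost assignment [3, 4, 5]. Both steps of the iteration then decrease one objective function, so an optimal clustering is a fixed point. Stable marriage can increase that objective, and this argument no longer applies.

In this paper, we show that the possibility of combining the two guarantees is governed by the parity of the dimension. We consider distributions with a density and bounded support, and clusterings with distinct representatives.

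- **Even dimensions.** For two equal clusters, a centroidal stable clustering need not exist (Theorem 1). For each $k\ge3$ equal clusters, there need not be one within any prescribed factor of the optimal cost (Theorem 2).
- **Odd dimensions.** A centroidal stable clustering always exists (Theorem 3). For equal clusters, one has cost $O(k^{18})$ times the optimum, independently of the dimension and the distribution (Theorem 4).

Thus, for every $k\ge2$ equal clusters, the worst-case price of having both guarantees is finite if and only if $d$ is odd. Theorem 5 transfers the two-cluster example to finite samples, and gives an approximate form of existence for samples from bounded densities. The negative results cover all clusterings, so no change of algorithm avoids them. The positive results are existence statements and do not assert that any iteration converges.

Section 2 gives the definitions, and section 3 the basic properties of stable cells. Sections 4 and 5 treat even and odd dimensions. Section 6 deals with sampled data, and section 7 lists open questions.

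## 2 Overview

Throughout, a *distribution* is a probability measure $P$ on $\mathbb{R}^d$ with a density and bounded support. We fix $k\ge2$ and a balancing fraction $b\in(0,1]$. Each cluster must have mass at least $q=b/k$, so $b=1$ means equal sizes.

A *configuration* is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of distinct points. Distinctness excludes a vacuous solution: if all representatives sit at the mean, every point is indifferent between them. For sampled data it holds automatically, since disjoint nonempty subsets almost surely have different centroids.

Given radii $r=(r_1,\dots,r_k)$, call $\mu_h$ *available* to $x$ if $\|x-\mu_h\|\le r_h$. The cell $C_h(\mu,r)$ consists of the points whose nearest available representative is $\mu_h$, with ties broken by index. Points with no available representative form $C_0(\mu,r)$. The radii are *stable* if $P(C_h)=q$ for $h=1,\dots,k$. This is the description of stable marriage by balls [9, 2], and section 6 relates it to the output of `poly-stable`.

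As in [1], the points of $C_0$ then join their nearest representatives. Denote the resulting clusters by $S_h(\mu)$ and their centroids by

$$F_h(\mu)=\frac1{P(S_h(\mu))}\int_{S_h(\mu)}x\,dP .$$

A *centroidal stable clustering* is a clustering $S(\mu)$ with $F(\mu)=\mu$. The cost of a partition $T$ with representatives $c$ is

$$L(T,c)=\sum_{h=1}^k\int_{T_h}\|x-c_h\|^2\,dP .$$

Let $L^*$ be its infimum over all $c$ and all partitions into parts of mass $1/k$. Since $P$ has a density, $L^*>0$.

For $b=1$, centroidal stable clusterings are precisely the possible outputs of `refine` that are still stable. Any such output is centroidal. Conversely, if a point of $S_h$ is strictly nearer to $\mu_g$, stability forces $r_g<r_h$. So there is no cycle of improving reassignments. No cluster has a point to spare either, and `refine` changes nothing.

The analysis has three parts.

**Part 1.** *Rotation.* For the uniform distribution on a ball, every split into hemispheres is a fixed point. We perturb the density so that one round turns the splitting direction $u$ towards $Mu$, for a matrix $M$ that we control. In even dimensions, $M$ can be chosen without real eigenvectors.

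**Part 2.** *Repulsion.* Of two nearby representatives, the one with the smaller radius is pushed away from the other. This identifies the degree of the vector field $\mu-F(\mu)$ with the Euler characteristic of the space of configurations, which is nonzero in odd dimensions. Applying the argument near an optimal solution bounds the cost.

**Part 3.** *Sampling.* A sensitivity bound for stable cells gives uniform convergence of the sample iteration to $F$.

## 3 Stable Cells

We begin by showing that cells with nearly the right masses are nearly the right cells.

**Lemma 1** *Let $\nu$ be a finite measure, $\mu$ a configuration, and $r,r'$ two radius vectors. The points whose cell indices differ under $r$ and $r'$ have measure at most*

$$k\sum_{h=1}^k\big|\nu(C_h(\mu,r))-\nu(C_h(\mu,r'))\big| .$$

**Proof:** Each point ranks $1,\dots,k$ by distance, with ties broken by index, and ranks $0$ last. Put $r_0=r'_0=\infty$. For $g\ne h$, draw an arc $g\to h$ if $C_g(\mu,r)\cap C_h(\mu,r')$ is nonempty, and choose a point $x$ in this set.

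If $x$ ranks $h$ above $g$, call the arc *upward*. Then $\mu_h$ is available to $x$ under $r'$ but not under $r$. Hence $r_h<r'_h$ and $r_h<r_g$. Otherwise call the arc *downward*. By symmetry, we then have $r'_g<r_g$ and $r'_g<r'_h$.

An upward arc into $h$ cannot be followed by a downward arc out of $h$. A directed cycle would therefore use only one kind of arc. But $r$ strictly decreases along upward arcs, and $r'$ strictly increases along downward arcs. So the graph is acyclic.

Give each arc the flow $\nu(C_g(\mu,r)\cap C_h(\mu,r'))$. The net outflow at $h$ is $n_h=\nu(C_h(\mu,r))-\nu(C_h(\mu,r'))$. The flow decomposes into paths of at most $k$ arcs, with total value $\frac12\sum_{h=0}^k|n_h|\le\sum_{h=1}^k|n_h|$. ∎

The construction in the next lemma is the ball-growing process of [9].

**Lemma 2** *Stable radii exist, and the clusters $S_h(\mu)$ are unique up to null sets. As $\mu'\to\mu$, we have $P(S_h(\mu)\triangle S_h(\mu'))\to0$. If the density is bounded, this quantity is $O(\|\mu'-\mu\|)$ for fixed $\mu$. In particular, $F$ is continuous.*

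**Proof:** Grow all radii from zero at unit speed, and stop $r_h$ when $C_h$ reaches its quota. A captured point never changes its cell. The masses grow continuously because spheres are null. If some radius never stopped, the whole support would be captured while the total captured mass stayed below the sum of the quotas. This is impossible. The same argument works for any nonnegative quotas whose sum is at most the total mass. Uniqueness follows from Lemma 1.

Let $r$ be stable for $\mu$, and keep these radii while moving to $\mu'$. A point of the support can change its ranking or its available representatives only if it is within $O(\|\mu'-\mu\|)$ of one of the original spheres or bisectors. Let $\eta$ be the mass of these points. Then $|P(C_h(\mu',r))-q|\le\eta$ for $h\ge1$. By Lemma 1, $S(\mu)$ and $S(\mu')$ differ on mass at most $(k^2+1)\eta$. Finally, $\eta\to0$, and $\eta=O(\|\mu'-\mu\|)$ for a bounded density. ∎

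Stable clusters need not be convex, and two of them need not be separated by a hyperplane. A one-sided form of separation does hold.

**Lemma 3** *There is $\delta>0$, depending only on $P$ and $q$, with the following property. If $r$ is stable for $\mu$, $g\ne h$ and $r_h\le r_g$, then $S_h(\mu)$ lies on the side of $\mu_h$ of the bisector of $\mu_h$ and $\mu_g$, and*

$$\Big\langle F_h(\mu)-\mu_h,\ \frac{\mu_h-\mu_g}{\|\mu_h-\mu_g\|}\Big\rangle\ \ge\ \delta-\frac{\|\mu_h-\mu_g\|}2 .$$

**Proof:** If $x\in C_h$ were strictly nearer to $\mu_g$, then $\|x-\mu_g\|<r_h\le r_g$. So $\mu_g$ would be available to $x$, a contradiction. The points added from $C_0$ have $\mu_h$ as a nearest representative. This proves the first claim.

Choose $\delta$ so that every slab of width $2\delta$ has mass at most $q/2$. At least half of the mass of $S_h$ is then at distance $2\delta$ or more from the bisector. Its centroid is therefore at distance at least $\delta$, whereas $\mu_h$ is at distance $\|\mu_h-\mu_g\|/2$. ∎

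## 4 Even Dimensions

In this section, $d$ is even and $b=1$.

### 4.1 Two Clusters

Let $k=2$. The centroid update will supply a symmetric matrix, and the balancing step a term of rank one. The next lemma, an elementary case of pole assignment [14], shows that rank one is enough.

**Lemma 4** *There are a symmetric matrix $A$ of trace zero and vectors $a,w\in\mathbb{R}^d$ such that $M=A+wa^T$ has no real eigenvalue.*

**Proof:** Let $A$ be diagonal with distinct entries $\alpha_i$ summing to zero. Let $a=(1,\dots,1)$ and $w_i=-(\alpha_i^d+1)/\prod_{j\ne i}(\alpha_i-\alpha_j)$. Then

$$\det(zI-M)=\prod_i(z-\alpha_i)-\sum_iw_i\prod_{j\ne i}(z-\alpha_j).$$

This monic polynomial agrees with $z^d+1$ at the $d$ points $\alpha_i$. So it equals $z^d+1$, which has no real root. ∎

Fix any $A,a,w$ as in Lemma 4. Let $\lambda$ be the uniform distribution on the unit ball $B$, and put

$$\tau=2\int_{x_1>0}x_1\,d\lambda,\qquad \kappa=2\int_{x_1>0}x_1x_2^2\,d\lambda .$$

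Choose a polynomial $p:\mathbb{R}\to\mathbb{R}^d$ of degree at most two such that

$$\int x_1^2\,p(\|x\|^2)\,d\lambda=0,\qquad \int_{x_1>0}x_1\,p(\|x\|^2)\,d\lambda=a,\qquad p(1)=-(d-1)w. \tag{1}$$

To see that this is possible, apply the three linear functionals in (1) to the scalar monomial of degree $j$. Up to positive factors independent of $j$, the values are $1/(d+2j+2)$, $1/(d+2j+1)$ and $1$. A linear combination of these rational functions of $j$ has a numerator of degree at most two. If it vanishes at $j=0,1,2$, it vanishes identically, and its coefficients are zero. So the functionals are independent, and (1) can be solved in each coordinate.

For small $\varepsilon>0$, define $P$ by

$$\frac{dP}{d\lambda}(x)=1+\varepsilon\,\langle p(\|x\|^2),x\rangle+\frac{\varepsilon^2}{\kappa}\,x^TAx . \tag{2}$$

This polynomial is positive on $B$. The total mass is one because $A$ has trace zero. The mean is zero by the first condition in (1).

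**Lemma 5** *Let $\mu=(tu,-tu)$ with $\|u\|=1$ and $t>0$, labeled so that its stable radii satisfy $r_1\le r_2$. Then $F_1(\mu)=\tau u+O(\varepsilon)$. If also $\tau/2\le t\le1$, then for every unit vector $e\perp u$,*

$$\langle F_1(\mu),e\rangle=2\varepsilon^2\langle Mu,e\rangle+o(\varepsilon^2).$$

*The error terms are uniform in $u$, $e$ and $t$ as $\varepsilon\to0$.*

**Proof:** Let $H=\{x\in B:\langle x,u\rangle\ge0\}$. By symmetry and the second condition in (1),

$$P(H)=\tfrac12+\varepsilon\langle a,u\rangle .$$

By Lemma 3, the first cluster is $H\setminus D$ up to a null set, where $D=\{x\in H:\|x-tu\|>r_1\}$. Hence

$$P(D)=\varepsilon\langle a,u\rangle,\qquad \lambda(D)=\varepsilon\langle a,u\rangle+O(\varepsilon^2). \tag{3}$$

The first assertion follows.

Next, integrate $\langle x,e\rangle$ over $H$ against each term of (2). The constant term gives zero by reflection. The second term gives an even integrand, so its integral over $H$ is half of its integral over $B$, which is zero. For the third term, expand $x^TAx$ in an orthonormal basis beginning with $u,e$. Reflections eliminate everything except $2\langle Au,e\rangle\langle x,u\rangle\langle x,e\rangle$. By the choice of $\kappa$,

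$$\int_H\langle x,e\rangle\,dP=\varepsilon^2\langle Au,e\rangle . \tag{4}$$

It remains to integrate over $D$. With $s=1+t^2-r_1^2$, we have

$$D=\{x\in H:\ (1-\|x\|^2)+2t\langle x,u\rangle<s\}.$$

For any fixed $s>0$, the measure of this set is bounded below uniformly in $u$ and $t\le1$. So (3) forces $s\le o(1)$. Both summands in the definition are nonnegative, and $t\ge\tau/2$. Therefore $\|x\|=1-o(1)$ and $\langle x,u\rangle=o(1)$ throughout $D$. In other words, the first cluster gives up points only near the rim of its hemisphere.

The set $D$ is invariant under all orthogonal maps fixing $u$. So the constant term of (2) again contributes zero, and

$$\begin{aligned}
\int_D\langle x,e\rangle\langle p(\|x\|^2),x\rangle\,d\lambda
&=\int_D\frac{\|x\|^2-\langle x,u\rangle^2}{d-1}\,\langle p(\|x\|^2),e\rangle\,d\lambda\\
&=\lambda(D)\big(-\langle w,e\rangle+o(1)\big),
\end{aligned}$$

by the third condition in (1). The quadratic term of (2) contributes $O(\varepsilon^2\lambda(D))=O(\varepsilon^3)$. Using (3),

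$$\int_D\langle x,e\rangle\,dP=-\varepsilon^2\langle a,u\rangle\langle w,e\rangle+o(\varepsilon^2).$$

Subtract this from (4) and divide by the cluster mass $1/2$. ∎

**Theorem 1** *Let $d$ be even, $k=2$ and $b=1$. For every sufficiently small $\varepsilon>0$, the distribution (2) has no centroidal stable clustering. Moreover, there is $c_0>0$ such that $\|F(\mu)-\mu\|\ge c_0$ for every configuration $\mu$.*

**Proof:** Since $M$ has no real eigenvector, the component of $Mu$ orthogonal to $u$ has length at least some $\sigma>0$ for all unit $u$.

Suppose $F(\mu)=\mu$. The mean is zero and the clusters have equal mass, so we can write $\mu=(tu,-tu)$ as in Lemma 5. Here $t\le1$ and $t=\tau+O(\varepsilon)\ge\tau/2$. Take $e$ in the direction of the component of $Mu$ orthogonal to $u$. Then

$$0=\langle F_1(\mu),e\rangle\ge2\sigma\varepsilon^2-o(\varepsilon^2),$$

which is false for small $\varepsilon$.

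For the uniform bound, note that $\|F(\mu)-\mu\|\ge1$ if some $\|\mu_h\|\ge2$. By Lemma 3, $\|F(\mu)-\mu\|\ge\delta/2$ if $\|\mu_1-\mu_2\|\le\delta$. The remaining configurations lie in a compact set of configurations, on which $\|F(\mu)-\mu\|$ is continuous and positive. ∎

For an illustration in the plane, take $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $a=(0,1)$ and $w=(-2,0)$. Then $M$ is a quarter turn and $\tau=4/(3\pi)$. Start from any two opposite representatives. From the second round on, stable 2-means turns them counterclockwise by $(3\pi/2+o(1))\varepsilon^2$ per round, so they circle the origin forever.

Exact balance is not essential. By Lemma 1, lowering $b$ from $1$ changes $F$ uniformly by $O(1-b)$. The same distribution therefore has no fixed point for any $b$ sufficiently close to $1$.

### 4.2 More Clusters

**Theorem 2** *Let $d$ be even, $k\ge3$ and $b=1$. For every $\Lambda>0$, there is a distribution with no centroidal stable clustering of cost at most $\Lambda L^*$.*

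**Proof:** Fix a distribution $G$ from Theorem 1. Let $P$ give mass $2/k$ to $B$, distributed as $G$, and mass $1/k$, distributed uniformly, to each of $k-2$ further unit balls. Place the centers of all the balls at mutual distance at least $R$. Then $L^*\le1$.

Suppose that for arbitrarily large $R$ there is a fixed point $\mu$ of cost at most $\Lambda$. Each $\mu_h$ is within $\sqrt{k\Lambda}$ of one of the balls, which we call its home. For large $R$, the other balls are at distance at least $R/2$ from $\mu_h$. So the part of $S_h$ outside its home has mass at most $4\Lambda/R^2$, and the integral of $\|x-\mu_h\|$ over that part is at most $2\Lambda/R$.

Comparing masses shows that $B$ is home to exactly two representatives, say $\mu_1$ and $\mu_2$. Since they are centroids, as $R\to\infty$ we have

$$G(S_h)=\tfrac12-o(1),\qquad \int_{S_h}(x-\mu_h)\,dG=o(1),\qquad h=1,2.$$

Keep only these two representatives and their radii, and call the resulting cells $C'_1,C'_2$. They are disjoint and contain $S_1,S_2$ up to null sets. Hence $G(C'_h\setminus S_h)=o(1)$. By Lemma 1, they also differ by $o(1)$ in $G$-measure from the stable clusters of $(\mu_1,\mu_2)$ for $G$. Those clusters therefore have centroids $\mu_h+o(1)$, contradicting the uniform bound in Theorem 1. ∎

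## 5 Odd Dimensions

### 5.1 Existence

Configuration spaces have been used to find convex equipartitions [10], and the use of a repulsive energy on them comes from celestial mechanics [13]. We need two classical facts.

- Let $W\subset\mathbb{R}^n$ be a compact smooth $n$-manifold with boundary. Its outward unit normal, as a map $\partial W\to S^{n-1}$, has degree $\chi(W)$. A map $\partial W\to S^{n-1}$ that extends continuously to $W$ has degree zero [11, §§5–6].
- The space of ordered $n$-tuples of distinct points in $\mathbb{R}^d$ has Euler characteristic $\prod_{i=0}^{n-1}\big(1+(-1)^{d-1}i\big)$. This follows from the fibrations of Fadell and Neuwirth [8], whose fibers are $\mathbb{R}^d$ with $i$ points removed. For odd $d$, the product is $n!$.

**Lemma 6** *Let $d$ be odd. Let $U_1,\dots,U_s$ be disjoint, nonempty, bounded, open convex polytopes, and assign each index $h$ to one of them, $U_{j(h)}$. Let $Y$ be the set of configurations with $\mu_h\in U_{j(h)}$ for all $h$. If each $F_h(Y)$ lies in a compact subset of $U_{j(h)}$, then $F$ has a fixed point in $Y$.*

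**Proof:** Let $\beta_h$ be minus the sum of the logarithms of the distances to the facet hyperplanes of $U_{j(h)}$. It is smooth, convex and bounded below on that polytope, and tends to infinity at the boundary. Write $\ell_{gh}=\|\mu_g-\mu_h\|$, and define

$$E(\mu)=\sum_{g<h}\frac1{\ell_{gh}}+\sum_h\beta_h(\mu_h),\qquad V(\mu)=F(\mu)-\mu .$$

The sublevel sets of $E$ are compact subsets of $Y$. We claim that $E$ is bounded on

$$Z=\{\mu\in Y:\ \langle V_h,\nabla_hE\rangle\ge0\text{ for all }h\}.$$

Choose a constant $\Gamma$ bounding all $\|V_h\|$ and $\beta_h(F_h)$ on $Y$. Let $\mu\in Z$, and relabel so that its stable radii satisfy $r_1\le\dots\le r_k$. Convexity gives $\langle V_h,\nabla\beta_h(\mu_h)\rangle\le\Gamma-\beta_h(\mu_h)$. Applying Lemma 3 to each $g>h$, we obtain

$$0\le\langle V_h,\nabla_hE\rangle\le\sum_{g<h}\frac{\Gamma}{\ell_{gh}^2}+\sum_{g>h}\Big(\frac1{2\ell_{gh}}-\frac\delta{\ell_{gh}^2}\Big)+\big(\Gamma-\beta_h(\mu_h)\big). \tag{5}$$

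The last term, and each term of the second sum, is bounded above by a constant. If the first sum is bounded, (5) shows that each of these terms is also bounded below. This bounds $\beta_h(\mu_h)$ from above and bounds $\ell_{gh}$ away from zero for all $g>h$. The first sum is empty for $h=1$, so induction on $h$ gives these bounds for all indices. The constants do not depend on $\mu$, which proves the claim.

Choose $c>\sup_ZE$ and let $W=\{E\le c\}$. All critical points of $E$ lie in $Z$. Hence $W$ is a compact smooth manifold with boundary, and the downward gradient flow of $E$ gives a deformation retraction of $Y$ onto $W$. Each $U_j$ is homeomorphic to $\mathbb{R}^d$. If $k_j$ indices are assigned to $U_j$, then

$$\chi(W)=\chi(Y)=\prod_jk_j!\ne0 .$$

On $\partial W$, the field $(1-t)\nabla E-tV$ is nonzero for every $t\in[0,1]$. Indeed, at a zero either $\nabla E=0$ or $V$ is a nonnegative multiple of $\nabla E$, and both cases put the point in $Z$. Thus $-V/\|V\|$ is homotopic on $\partial W$ to the outward normal and has nonzero degree. It cannot extend continuously to $W$, so $V$ has a zero in $W$. ∎

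**Theorem 3** *Let $d$ be odd. Every distribution has a centroidal stable clustering, for every $k\ge2$ and every $b\in(0,1]$.*

**Proof:** Apply Lemma 6 with a single open cube containing the convex hull of the support. ∎

### 5.2 Cost

Now let $b=1$. To find a cheap fixed point, we surround nearly optimal representatives by convex sets that the iteration cannot leave. Put $\gamma=\log_23$. The recurrence in the next lemma is the one behind the analysis of greedy matching in [12].

**Lemma 7** *Given points $c_1,\dots,c_k$ and $\rho>0$, the indices can be divided into groups with the following property. If $K_j$ is the convex hull of the closed balls of radius $\rho$ about the points of group $j$, then $\operatorname{diam}K_j\le2\rho k^\gamma$ and*

$$\operatorname{dist}(K_i,K_j)>\min(\operatorname{diam}K_i,\operatorname{diam}K_j)\qquad(i\ne j). \tag{6}$$

**Proof:** Start from singletons and merge any two groups that violate (6). We maintain that a group of $n$ indices has diameter at most $2\rho n^\gamma$. Merging groups of sizes $n\ge n'$ gives diameter at most $2\rho(n^\gamma+2n'^\gamma)\le2\rho(n+n')^\gamma$. The last inequality holds because $(1+t)^\gamma-1-2t^\gamma$ is concave on $[0,1]$ and vanishes at both ends. ∎

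Write $j(h)$ for the group of $h$. Below, $T$ denotes a partition into parts of mass $1/k$.

**Lemma 8** *Suppose that (6) holds and that $\mu$ is a configuration with $\mu_h\in K_{j(h)}$ for all $h$. Let $Q$ be a set of mass $\eta$ such that $T_h\setminus Q\subseteq K_{j(h)}$ for all $h$. Then there is a set $Q'\supseteq Q$ of mass at most $3k\eta$, outside which $x\in T_g\cap S_h(\mu)$ implies $j(g)=j(h)$.*

**Proof:** Let $\nu$ be the restriction of $P$ to the complement of $Q$. By the construction in Lemma 2, there are radii $r'$ whose cells $C'_h$ satisfy $\nu(C'_h)=\nu(T_h)$. In particular, $\nu(C'_0)=0$. The sets $K_j$ are disjoint, so $K_j$ and $\bigcup_{j(h)=j}C'_h$ have the same $\nu$-measure. We claim that they agree up to a $\nu$-null set.

Otherwise, take a group $j$ of least diameter for which this fails. Then positive $\nu$-mass of $K_j$ goes to another group $i$. Also, some $C'_h$ with $j(h)=j$ receives positive $\nu$-mass from another set $K_{i'}$. The claim fails for $i$ and $i'$ as well, so their diameters are at least $\operatorname{diam}K_j$. By (6), $r'_h>\operatorname{diam}K_j$. Thus $\mu_h$ is available to every point of $K_j$. Again by (6), it is nearer to those points than any representative of group $i$. This contradiction proves the claim.

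Finally, $P(C'_h)-1/k=P(C'_h\cap Q)-P(T_h\cap Q)$, so these differences sum in absolute value to at most $2\eta$. By Lemma 1, the cells $C'_h$ and the clusters $S_h(\mu)$ differ on mass at most $2k\eta$. Let $Q'$ consist of these points, the set $Q$, and the null sets above. ∎

This gives a crude bound of the Reingold–Tarjan type for one stable assignment.

**Lemma 9** *For every configuration $\mu$, we have $L(S(\mu),\mu)\le12k^{2\gamma+1}L(T,\mu)$.*

**Proof:** Let $d_S(x)$ and $d_T(x)$ be the distances from $x$ to its representative in $\mu$ under $S(\mu)$ and under $T$. For any $\rho>0$, apply Lemma 7 with $c=\mu$ and Lemma 8 with $Q=\{d_T>\rho\}$. Outside $Q'$, a point and its representative under $S(\mu)$ lie in the same $K_j$. Therefore

$$P(d_S>2k^\gamma\rho)\le3k\,P(d_T>\rho).$$

Multiply by $8k^{2\gamma}\rho$ and integrate over $\rho>0$. ∎

Iterating Lemma 9 gives no bound at a fixed point, since the loss could accumulate. Instead, we use the fact that enlarging the sets $K_j$ makes the misplaced mass small.

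**Theorem 4** *Let $d$ be odd and $b=1$. Every distribution has a centroidal stable clustering of cost at most $Ck^{18}L^*$, where $C$ is an absolute constant.*

**Proof:** Choose $T$ and $c$ with $L(T,c)\le2L^*$, and rescale so that $L(T,c)=1$. Put $\rho=100k^{2\gamma+2}$. Apply Lemma 7 to $c$ with radius $2\rho$, obtaining sets $K_j$. Let $K'_j$ be the corresponding hulls of balls of radius $\rho$, so that $K_j$ is the closed $\rho$-neighborhood of $K'_j$.

Consider any configuration with $\mu_h\in K_{j(h)}$ for all $h$. Since $\|\mu_h-c_h\|\le4\rho k^\gamma$, we have $\sqrt{L(T,\mu)}\le1+4\rho k^\gamma\le5\rho k^\gamma$. By Lemma 9,

$$\sqrt{L(S(\mu),\mu)}\le18\rho k^{2\gamma+1/2}. \tag{7}$$

Apply Lemma 8 with $Q=\bigcup_h\{x\in T_h:\|x-c_h\|>\rho\}$. This set has mass at most $\rho^{-2}$, so $P(Q')\le3k/\rho^2$. The points of $S_h(\mu)\setminus Q'$ lie in $K'_{j(h)}$. Any other point $x$ is within $\|x-\mu_h\|+\rho$ of that set. Distance to a convex set is a convex function, so Jensen's inequality, Cauchy–Schwarz and (7) give

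$$\begin{aligned}
\operatorname{dist}\big(F_h(\mu),K'_{j(h)}\big)
&\le k\int_{S_h\cap Q'}\big(\|x-\mu_h\|+\rho\big)\,dP\\
&\le k\cdot\frac{\sqrt{3k}}{\rho}\cdot19\rho k^{2\gamma+1/2}\ \le\ 33k^{2\gamma+2}\ <\ \frac\rho2 .
\end{aligned}$$

Choose an open convex polytope $U_j\subseteq K_j$ containing the closed $\rho/2$-neighborhood of $K'_j$. These polytopes are disjoint by (6), so Lemma 6 gives a fixed point. By (7), its cost is at most $324\cdot10^4\,k^{8\gamma+5}$. Since $8\gamma+5<18$ and $1\le2L^*$, the theorem follows. ∎

We have not optimized the exponent, but some polynomial loss is necessary, as a chain in the style of [12] shows. For even $k$, place $k$ sites on a line with gaps $2,1,2,\dots,1,2$. Give them masses $1/k+\eta$ and $1/k-\eta$ alternately, each spread over a ball of radius $\eta$, and let $\eta\to0$. Moving each excess across a gap of length $2$ shows that $L^*\le(2k+o(1))\eta$.

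A stable clustering of cost $O(\eta)$ has one representative within $o(1)$ of each site. Each representative first takes mass from its own site. The excesses and deficits then cancel across the gaps of length $1$. This leaves the last representative to take mass $\eta$ from the first site, at cost at least $(k^2-o(1))\eta$. So for even $k$, the factor in Theorem 4 cannot be less than $k/2$.

## 6 Sampled Data

Let $\mathcal X$ consist of $N$ independent samples from $P$, where $k$ divides $N$, and let $b=1$. Given a partition of $\mathcal X$ into $k$ equal clusters, run `poly-stable` on all of $\mathcal X$, with the centroids as representatives and quotas $N/k$. Ties may be broken arbitrarily. The *defect* of the partition is the number of points that change cluster.

Let $P_N$ be the empirical measure. Let $\Delta$ be the supremum of $|P_N-P|$ over Boolean combinations of at most $4k^2$ open or closed balls and halfspaces. This class has finite VC dimension. The standard uniform deviation bounds [6, Chapters 2–4] show that, for $0<\theta<1$, with probability at least $1-\theta$,

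$$\Delta\le C_{k,d}\sqrt{\ln(2/\theta)/N}. \tag{8}$$

Constants in this section may depend on $P$, $k$ and $d$.

**Lemma 10** *For every configuration $\mu$, the output of `poly-stable` agrees with $S(\mu)$ on all but $O(\Delta N)$ sample points, and its centroids are $F(\mu)+O(\Delta)$. The constants do not depend on $\mu$.*

**Proof:** The output is a stable assignment [1, Lemma 3]. Let $r_h$ be the largest distance from $\mu_h$ to a point assigned to it. Consider a sample point on none of the corresponding spheres or bisectors. Its representative is available to it, and a nearer available representative would violate stability. So the point is assigned according to the cells $C_h(\mu,r)$.

The spheres and bisectors are $P$-null, so they contain at most $\Delta N$ sample points. Hence $|P(C_h(\mu,r))-1/k|\le2\Delta$. By Lemma 1, these cells differ from $S(\mu)$ on a set of $P$-measure at most $2k^2\Delta$. That set belongs to the class defining $\Delta$, which proves the first assertion.

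For the second, write each coordinate of $x$, on the bounded support, as a constant plus an integral of indicators of halfspaces. This gives $\int_{S_h(\mu)}x\,d(P_N-P)=O(\Delta)$. Combining it with the first assertion completes the proof. ∎

**Theorem 5** *(a) Let $d$ be even, $k=2$, and $P$ a distribution from Theorem 1. There is $c>0$ such that, with probability at least $1-2e^{-cN}$, every partition of $\mathcal X$ into two equal clusters has defect at least $cN$.*

*(b) Let $d$ be odd, $k\ge2$, and $P$ a distribution with bounded density. With probability at least $1-\theta$, some partition of $\mathcal X$ into $k$ equal clusters has defect $O(\sqrt{N\ln(2/\theta)})$.*

**Proof:** (a) Consider a partition with centroids $\mu$ and defect $n$. Reassigning $n$ points changes the centroids by $O(n/N)$. By Theorem 1 and Lemma 10,

$$c_0\le\|F(\mu)-\mu\|\le O(\Delta+n/N).$$

By (8), $\Delta=O(\sqrt c)$ with probability at least $1-2e^{-cN}$. For sufficiently small $c$, the inequality then forces $n\ge cN$ for all partitions at once.

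(b) Let $\mu$ be a fixed point from Theorem 3, and take the partition produced by `poly-stable` from $\mu$. By Lemma 10, its centroids are $\mu'=\mu+O(\Delta)$. We may assume that $\Delta$ is below a small constant, since otherwise a defect of $O(\Delta N)$ is trivial. By Lemma 2, $S(\mu)$ and $S(\mu')$ differ on mass $O(\Delta)$, and hence on $O(\Delta N)$ sample points. Applying Lemma 10 at both $\mu$ and $\mu'$ bounds the defect by $O(\Delta N)$. Now use (8). ∎

Part (a) applies to every equal-size clustering that any algorithm could output. In particular, stable 2-means reassigns a constant fraction of these points in every round, however long it runs.

## 7 Conclusion

We have determined in which dimensions the stability of the populate step can always be combined with centroidal representatives, for distributions with a density and bounded support. In even dimensions, a small polynomial perturbation of the uniform ball rules this out for two equal clusters. It also rules out any finite cost guarantee for more equal clusters. In odd dimensions the combination is always possible, and for equal clusters it costs at most a polynomial factor in $k$.

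Several questions remain open. For even $d$, we have not shown outright non-existence with $k\ge3$ equal clusters, or with small balancing fractions. For odd $d$, the best exponent in Theorem 4 lies between $1$ and $18$. The fixed points given by the degree argument need not be attracting, and we do not know how to find one efficiently.
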